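# Separating the fractional and integer circuit imbalance measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace with fractional circuit imbalance $\kappa=1$ is the kernel of a totally unimodular matrix, so its integer circuit imbalances also equal 1. We ask how much of this remains true for larger constants, when the subspace may be replaced by any rational subspace with the same combinatorics.

We construct rational subspaces of $\mathbb R^n$ with $\kappa<5$ such that every rational realization of the matroid has max-circuit imbalance $2^{\Omega(n)}$. For every $r$ there is a constant $c_r$ and, for infinitely many $n$, a rational subspace with $\kappa\le c_r$ such that every rational realization of the oriented matroid has max-circuit imbalance at least $2^{n^r}$. Both bounds extend to polytopes up to combinatorial equivalence. In contrast, if $\kappa$ is below the golden ratio, then the oriented matroid has a realization with lcm-circuit imbalance at most 2, and this threshold is sharp.

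## 1 Introduction

Let $W\subseteq\mathbb R^n$ be a linear space. Its nonzero vectors of minimal support are the *elementary vectors*, and their supports are the *circuits* of the matroid of $W$. The *fractional circuit imbalance* $\kappa_W$ is the largest value of $|g_j/g_i|$ over elementary vectors $g$ and $i,j\in\operatorname{supp}(g)$. If $W$ is rational, scale each elementary vector to have coprime integer entries. The *max-circuit imbalance* $\bar\kappa_W$ is the largest absolute value of these entries, and the *lcm-circuit imbalance* $\dot\kappa_W$ is the least common multiple of the nonzero ones. For a matrix, these measures refer to its kernel.

Ekbatani, Natura, and Végh [ENV22], building on Lee [Lee89], developed a common theory of the three measures. They satisfy $\kappa_W\le\bar\kappa_W\le\dot\kappa_W$. For an integer matrix $A$, moreover, $\bar\kappa_A$ is at most the largest absolute subdeterminant $\Delta_A$ [ENV22, Proposition 3.2]. In the reverse direction there is Cederbaum's theorem [ENV22, Theorem 3.4]: if $\kappa_W=1$, then $W$ is the kernel of a totally unimodular (TU) matrix, and $\bar\kappa_W=\dot\kappa_W=1$. This paper studies how far that implication can be extended.

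**Rational realizations.** The matrix $(k,\;k+1)$ has $\kappa\le 2$ and $\bar\kappa=k+1$. This gap is artificial, since $(1,\;1)$ has the same combinatorics. We therefore allow the subspace to be replaced.

**Definition 1.1.** A *rational realization* of $W$ is a rational subspace $W'\subseteq\mathbb R^n$ with the same circuits. It is *oriented* if the elementary vectors of $W$ and $W'$ have the same sign patterns.

Does a rational subspace with small $\kappa_W$ have a realization with small integer imbalances? If so, the integrality and representation theorems for $\dot\kappa$ [ENV22, Theorem 3.8 and Section 3.4] would have counterparts for $\kappa$, up to combinatorial equivalence.

The question also compares two parameters of linear programming. Tardos's algorithm [Tar86] depends on $\log\Delta_A$, whereas the algorithms in [VY96, DNV20] depend on $\log\kappa_A$. Frank and Tardos [FT87] showed how to replace a cost vector by an equivalent one of small encoding length. One might hope to do the same for a constraint matrix of small $\kappa$.

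**Earlier work.** Without a bound on $\kappa$, realizations can be very complicated. This follows from Mnëv's universality theorem [Mnë88], and Goodman, Pollack, and Sturmfels [GPS89] gave order types that need exponentially many bits. These constructions have rank three. However, a rank $m$ matrix has only $O(m^2\kappa)$ pairwise nonparallel columns, by a result of Kroeker and Lund [KL26] improving on Dadush et al. [DEPRS25]. Hence all such constructions have $\kappa=\Omega(n)$.

For constant $\kappa$, incidence matrices of undirected graphs can have exponential subdeterminants, but they satisfy $\dot\kappa\le2$ [ENV22, Section 3.1]. Non-rational configurations such as Perles's have no rational realization at all, so we require our examples to be rational. We know of no earlier rational family with bounded $\kappa$ whose integer imbalances are unbounded over all realizations.

**Overview and contributions.** Section 2 collects notation and basic facts. Section 3 describes our construction. A long generalized network has a free gain $\alpha$, and a gadget of constant size imposes arithmetic conditions on $\alpha$. The fractional imbalance stays bounded when $\alpha$ is close to $-1$, but the gadget excludes $\alpha=-1$ over the rationals.

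Section 4 proves the main results.

- There are rational subspaces with $\kappa<5$ whose rational realizations all have $\bar\kappa\ge3^{(n-5)/8}$ (Theorem 4.1).
- For every $r$ and infinitely many $n$, there are rational subspaces with $\kappa\le c_r$ whose oriented rational realizations all have $\log_2\bar\kappa\ge n^r$ (Theorem 4.2). Thus no bound of the form $f(\kappa)\operatorname{poly}(n)$ holds for the encoding length of a shortest oriented realization.
- The same bounds hold for all rational constraint matrices describing a given combinatorial type of polytope (Theorem 4.6).

Section 5 gives a range in which Cederbaum's theorem does extend. If $\kappa_W<(1+\sqrt5)/2$, then $W$ has an oriented rational realization with $\dot\kappa\le2$, and this constant cannot be increased (Theorem 5.1). Section 6 states the remaining questions.

## 2 Preliminaries

Every vector of $W$ is a conformal sum of elementary vectors [ENV22, Lemma 2.1]. Hence a realization $W'$ is oriented exactly when $W$ and $W'$ contain the same sign patterns.

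A *minor* of $W$ arises by fixing some coordinates to zero and projecting out others. Every elementary vector of a minor is a projection of an elementary vector of $W$. In particular, $\bar\kappa$ does not increase under taking minors.

We use the following duality property [ENV22, Lemma 3.13]. For every elementary $g\in W$ and $i,j\in\operatorname{supp}(g)$, there is an elementary $h\in W^\perp$ with $|h_i/h_j|=|g_j/g_i|$. Thus $\kappa_W=\kappa_{W^\perp}$.

**Quotients.** The *height* of a reduced fraction $a/b$ is $H(a/b)=\max\{|a|,|b|\}$. For elementary vectors $g,h\in W$ whose supports contain $i$ and $j$, we call
$$[g,h]_{ij}=\frac{h_j/h_i}{g_j/g_i}$$
a *quotient* of $W$. The next lemma follows directly from the definition and the facts above.

**Lemma 2.1.** *Let $\rho$ be a quotient of $W$.*

1. *Multiplying the coordinates of $W$ by nonzero scalars does not change $\rho$.*
2. *We have $\kappa_W^{-2}\le|\rho|\le\kappa_W^2$. If $W$ is rational, then $H(\rho)\le\bar\kappa_W^2$.*
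3. *The corresponding quotient of an oriented realization has the same sign as $\rho$.*

*Quotients of minors are quotients of $W$, and $W^\perp$ has the same quotients as $W$ up to sign.*

**Gain graphs.** In a *gain graph* [Zas91], each arc $uv$ has a gain $\gamma\ne0$ and represents the column $e_u-\gamma e_v$. We always include the unit columns $e_u$ as well. The gain of a path or cycle is the product of its arc gains, inverted on backward arcs. A $u$–$v$ path of gain $\mu$ spans $e_u-\mu e_v$. A cycle is a circuit if and only if its gain is 1.

**Lemma 2.2.** *If two $u$–$v$ paths have gains $\mu\ne\nu$, then $\mu/\nu$ is a quotient. If the second path is a single arc, then $1-\mu/\nu$ is a quotient as well.*

*Proof.* Each path forms a circuit with $e_u$ and $e_v$. Comparing the coefficients of $e_u$ and $e_v$ in these circuits gives $\mu/\nu$. If the second path is the arc $f$, compare the coefficients of $f$ and $e_v$ in
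$$f-e_u+\nu e_v=0\qquad\text{and}\qquad f-(e_u-\mu e_v)+(\nu-\mu)e_v=0,$$
where $e_u-\mu e_v$ is expanded along the first path. ∎

## 3 Strips and pages

The two ingredients of the construction are classical. The strip is a cylindrical gain graph, a type familiar from signed-graphic and near-regular matroids; see [SQ07]. The pages are von Staudt's quadrangles for addition and multiplication. We show that they can be combined without increasing $\kappa$ beyond a constant.

### 3.1 The construction

For $N\ge2$ and $\alpha\notin\{0,1\}$, the *strip* $G_N(\alpha)$ has vertices $0,\dots,N$ and the following arcs:

- two *short* arcs from $t$ to $t+1$, with gains $1$ and $\alpha$, for $0\le t<N$;
- one *long* arc from $t$ to $t+2$, with gain $\alpha$, for $0\le t<N-1$.

Together with the unit columns, this gives $4N$ columns.

**Lemma 3.1.** *Every cycle of the strip has gain $1$, $\alpha$, or $1/\alpha$. Every path from $0$ to $1$ has gain $1$ or $\alpha$.*

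*Proof.* We count exponents of $\alpha$. Let $a$ and $b$ be the smallest and largest vertices of a cycle. The case $b=a+1$ is clear. Otherwise, consider the two $a$–$b$ paths of the cycle. For $a<t<b-1$, the set $\{t,t+1\}$ separates $a$ from $b$, so the inner vertices alternate between the paths. Hence both paths are increasing, and the cycle has exactly two short arcs.

The exponent of an increasing $a$–$b$ path is $(b-a)/2$ plus a term $\pm\frac12$ for each short arc. The exponent of the cycle is therefore $0$ or $\pm1$.

A path from $0$ to $1$ with more than one arc forms a cycle with either short arc from $0$ to $1$. Its exponent $j$ satisfies $j,j-1\in\{0,\pm1\}$, so $j\in\{0,1\}$. ∎

Let $G$ be a gain graph obtained by adding arcs to the strip. In the plane $L=\operatorname{span}(e_0,e_1)$, write $(x,z)$ for $xe_0-ze_1$, and call $z/x$ its *slope*. The *spine columns* are $e_0$, $e_1$, and the arcs from $0$ to $1$. Their slopes are $0$, $\infty$, and the arc gains, respectively. We require these slopes to be distinct.

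A *page* is given by four distinct points $q_1,\dots,q_4\in L$ such that each *side* $q_a-q_b$ is a multiple of a spine column. Let $s_{ab}$ be the slope of this side. We require that $s_{34}=\infty$ and that $s_{13},s_{14},s_{23},s_{24}$ are finite. Then
$$
\begin{aligned}
s_{13}+s_{24}&=s_{14}+s_{23}&&\text{if }s_{12}=\infty,\\
(s_{13}-s_{12})(s_{24}-s_{12})&=(s_{14}-s_{12})(s_{23}-s_{12})&&\text{otherwise.}
\end{aligned}\tag{1}
$$
To see this, write $q_a=(x_a,z_a)$, and let $a\in\{1,2\}$, $b\in\{3,4\}$. In the first case, $s_{ab}=(z_b-z_a)/(x_3-x_1)$. In the second, a shear and a translation place $q_1,q_2$ on the horizontal axis and $q_3,q_4$ on the vertical axis. The slopes $s_{ab}-s_{12}$ then equal $-z_b/x_a$.

Each page contributes a new row, with unit vector $e_*$, and the four columns $e_*+q_a$. A matrix $A$ formed by $G$ and any number of pages is called a *book*. It has full row rank, and each of its columns lies in a circuit of size three.

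### 3.2 Realizations of books

**Lemma 3.2.** *Let $A$ be a book, and let $W'$ be a rational realization of $\ker(A)$. After multiplying coordinates by nonzero rationals, $W'$ is the kernel of a rational matrix whose non-page columns are those of $G$ with new gains. Moreover:*

1. *Cycles of gain 1 keep gain 1, and the strip becomes $G_N(\alpha')$ for some $\alpha'\notin\{0,1\}$.*
2. *The new slopes of the spine columns satisfy (1) for every page.*

*Proof.* Take a rational matrix with kernel $W'$. By row operations, make the columns corresponding to $e_0,\dots,e_N$ unit vectors. Each arc $uv$ forms a circuit with $e_u$ and $e_v$, so it can be scaled to $e_u-\gamma'e_v$ with $\gamma'\ne0$. By scaling rows and columns, we can keep gain 1 on the path of short arcs of gain 1.

Cycles of gain 1 are circuits, so they keep gain 1. The long arc from $t$ to $t+2$ lies in two such triangles. They show that its new gain equals the new gains of both short $\alpha$-arcs between $t$ and $t+2$. Hence all $\alpha$-arcs receive the same gain $\alpha'$. The two short arcs from $0$ to $1$ are independent, so $\alpha'\ne1$.

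The four columns of a page lie outside $L$, and together with $L$ they span a three-dimensional space. Scale them to be congruent modulo $L$. Any two of them span a plane that meets $L$ in the line through their difference. This line contains the spine column with which they form a circuit. Thus the four columns again define a page, with the same spine columns as sides, and (1) applies. ∎

### 3.3 The imbalance of a book

By duality, it suffices to study the row space. For a vector $p$ indexed by the rows, the *value* of a column $a$ is $p^\top a$. An arc of value zero is *tight*.

**Lemma 3.3.** *Let $A$ be a book. Let $A^\top p$ be an elementary vector of the row space that is not a multiple of a page row.*

1. *Every page has a column of value zero. Hence each nonzero value on a page is the value of one of its sides.*
2. *Any two vertices $u,v$ with $p_u,p_v\ne0$ are joined by a tight path. Hence a non-tight arc $uv$ between such vertices has value $p_u(1-\gamma(C))$, where $\gamma(C)$ is the gain of a cycle.*

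*Proof.* If a page has no column of value zero, then the support of $A^\top p$ contains that of the page row. This contradicts the assumption.

It follows that $p$ is nonzero on some vertex. Let $K$ be the component of this vertex in the graph of tight arcs. Define $p'$ to agree with $p$ on $K$ and to be zero on all other vertices. On each page, pick a column of value zero under $p$, and choose the page coordinate of $p'$ so that $p'$ also vanishes on that column.

The vector $p'$ vanishes on every unit column and every arc on which $p$ vanishes. If $p$ vanishes on a second column of a page, then it vanishes on the corresponding side, which is a multiple of a spine column. Then $p'$ vanishes on this side, and hence on the second column. Thus $\operatorname{supp}(A^\top p')\subseteq\operatorname{supp}(A^\top p)$, which forces $p'=p$.

Finally, a tight $v$–$u$ path of gain $\mu$ gives $p_v=\mu p_u$. An arc $uv$ of gain $\gamma$ then has value $p_u(1-\gamma\mu)$. ∎

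**Corollary 3.4.** *Let $B\ge1$. Suppose that in a book $A$:*

- *every path gain has absolute value at most $B$;*
- *every cycle gain is 1 or at distance at least $1/B$ from 1;*
- *every side is $\lambda$ times a spine column, with $1/B\le|\lambda|\le B$.*

*Then $\kappa_A\le2B^5$.*

*Proof.* A page row has entries $0$ and $1$. For any other elementary vector, normalize $\max_t|p_t|=1$ over the vertices. By Lemma 3.3, the nonzero $|p_t|$ are at least $1/B$. The nonzero absolute values on unit columns and arcs therefore lie in $[B^{-2},2B]$. Those on page columns lie in $[B^{-3},2B^2]$. ∎

## 4 Lower bounds on the integer imbalances

### 4.1 An exponential bound for $\kappa<5$

**Theorem 4.1.** *For every $N\ge2$ and $n=4N+5$, there is a rational subspace $W\subseteq\mathbb R^n$ with $\kappa_W<5$ such that every rational realization $W'$ satisfies*
$$\dot\kappa_{W'}\ge\bar\kappa_{W'}\ge3^{N/2}.$$
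*The constant 5 can be replaced by any number greater than $2+2\sqrt2$.*

*Proof.* Let $y$ be a rational number close to $\sqrt2$, and set $\alpha=1-y^2$ and $\beta=1+y$. Add an arc of gain $\beta$ from $0$ to $1$ to the strip $G_N(\alpha)$. Add the single page
$$q_1=(y,y),\qquad q_2=(-1,-1),\qquad q_3=(0,y),\qquad q_4=(0,-y^2).$$
Its slopes are $s_{12}=1$, $s_{34}=\infty$, $s_{13}=0$, $s_{24}=\alpha$, and $s_{14}=s_{23}=\beta$. Let $W$ be the kernel of this book.

In a rational realization, Lemma 3.2 gives $1-\alpha'=(\beta'-1)^2$. Since $1-\alpha'$ is a rational square, $\alpha'\notin\{-1,\pm2,\pm\frac12\}$. Also $\alpha'\notin\{0,1\}$, so $H(\alpha')\ge3$. The strip contains $0$–$N$ paths of gains $1$ and $(\alpha')^N$. Lemmas 2.1 and 2.2 yield $\bar\kappa_{W'}^2\ge3^N$.

It remains to bound $\kappa_W$. We fix $N$, let $y\to\sqrt2$, and write $\approx$ for equality up to $o(1)$. Every path in the strip has gain $\approx\pm1$. By Lemma 3.1, every $0$–$1$ path has gain $1$, $\alpha$, or $\beta$, and every cycle gain is a ratio of two of these numbers. So a cycle gain is either exactly 1 or bounded away from 1.

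Let $p$ be as in Lemma 3.3. If $p_0=\beta p_1\ne0$, normalize $p_1=1$. Then every nonzero $|p_t|$ is $\approx1$ or $\approx\beta$. Otherwise, we can normalize so that every nonzero $|p_t|$ is $\approx1$. In both cases, the nonzero values on arcs are bounded away from zero by Lemma 3.3. Each nonzero absolute value on a unit column or a strip arc is therefore approximately one of
$$1,\quad \beta,\quad 2,\quad 2\beta,\quad \beta-1,\quad \beta+1.$$

The nonzero values on the page and on the new arc $q_3-q_2$ are differences of the numbers $p^\top q_a$. There are none if $p_0=p_1=0$. Otherwise, Lemma 3.3 shows that $p$ vanishes on one of the five spine columns. Up to sign, the limits are as follows.

| slope of that column | $(p_0,p_1)$ | $(p^\top q_1,\dots,p^\top q_4)$ |
|---|---|---|
| $0$ | $(0,1)$ | $(-\sqrt2,\ 1,\ -\sqrt2,\ 2)$ |
| $\infty$ | $(1,0)$ | $(\sqrt2,\ -1,\ 0,\ 0)$ |
| $1$ | $(1,1)$ | $(0,\ 0,\ -\sqrt2,\ 2)$ |
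| $\alpha$ | $(1,-1)$ | $(2\sqrt2,\ -2,\ \sqrt2,\ -2)$ |
| $\beta$ | $(1+\sqrt2,1)$ | $(2,\ -\sqrt2,\ -\sqrt2,\ 2)$ |

Equal entries in a row belong to a side of the listed slope, whose value is exactly zero. All other differences have absolute value in $[1,2+2\sqrt2]$. This interval also contains the limits of the six numbers above. Hence $\kappa_W\le2+2\sqrt2+o(1)$. ∎

### 4.2 Polynomial encoding lengths of arbitrary degree

Theorem 4.1 gives a linear lower bound on $\log\bar\kappa$. With orientations and a larger constant, we can exceed any given polynomial.

**Theorem 4.2.** *For every integer $r\ge1$ there is a constant $c_r$ with the following property. For infinitely many $n$, there is a rational subspace $W\subseteq\mathbb R^n$ with $\kappa_W\le c_r$ such that every oriented rational realization $W'$ satisfies $\bar\kappa_{W'}\ge2^{n^r}$.*

We derive this from a general statement that turns an oriented realization into a rational approximation on a fixed algebraic set.

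**Theorem 4.3.** *Let $X\subseteq\mathbb R^k$ be the zero set of finitely many rational polynomials. Let $\xi\in X$ be a limit of rational points of $X$, with $\xi_1=-1$. There is a constant $c$ such that for every odd $N\ge3$, there is a rational subspace $W\subseteq\mathbb R^n$ with the following properties.*

1. *We have $4N\le n\le4N+c$ and $\kappa_W\le c$.*
2. *For every oriented rational realization $W'$, there is a rational point $x'\in X$ with*
$$|x'_1+1|\le\frac1{N-1}\qquad\text{and}\qquad \max_iH(x'_i)\le c\,\bar\kappa_{W'}^2.$$

The first step is to split the equations of $X$ into page identities, as in proofs of universality. We need all intermediate values to remain distinct at $\xi$, since slopes that approach each other would make $\kappa$ large.

A *relation* is a formal equation $a+b=c+d$ or $ab=cd$ with $\{a,b\}\cap\{c,d\}=\emptyset$. In the second form, all four terms must be nonzero.

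**Lemma 4.4.** *For $X$ and $\xi$ as above, there are rationals $\tau_1,\dots,\tau_k$, a finite set $\mathcal P\subseteq\mathbb Q[x]$ containing $0,1,2,x_1$ and all $x_i+\tau_i$, and finitely many relations on $\mathcal P$, such that:*

1. *The members of $\mathcal P$ have distinct values at $\xi$.*
2. *The relations hold at every point of $X$.*
3. *If $\sigma:\mathcal P\to\mathbb Q$ satisfies the relations, with $\sigma(0)=0$ and $\sigma(1)=1$, then $\sigma(2)=2$. Moreover, $x'_i=\sigma(x_i+\tau_i)-\tau_i$ defines a point of $X$ with $x'_1=\sigma(x_1)$.*

*Proof.* Let $d\ge1$ bound the degrees of the defining polynomials. Let $\mathcal M$ be the set of monomials of degree at most $d$ in the shifted variables $Y_i=x_i+\tau_i$. Their values at $\xi$ are distinct polynomials in $\tau$. We can therefore choose a rational $\tau$ for which these values are distinct and different from $0$, $2$, and $-1$.

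Start with $\mathcal P=\mathcal M\cup\{0,2,x_1\}$ and the relation $1+1=0+2$. For each $m\in\mathcal M$ of degree at least two, choose a factorization $m=m'Y_i$ and add the relation $m'\cdot Y_i=m\cdot1$. These relations force $\sigma(2)=2$ and $\sigma(m)=m(x')$ for all $m\in\mathcal M$.

Consider the defining equations of $X$, written in terms of $\mathcal M$, and the equation $Y_1-x_1-\tau_1=0$. After clearing denominators and repeating terms, each has the form
$$\sum_{h=1}^{\ell}\varepsilon_hm_h=0,\qquad \ell\ge2,\quad\varepsilon_h=\pm1,\quad m_h\in\mathcal M\cup\{x_1\}.$$
Let $S_h$ be the sum of the first $h$ terms. Add to $\mathcal P$ the polynomials
$$u_h,\qquad a_h=u_h+w+S_{h-1},\qquad b_h=u_h+w+S_h\qquad(1\le h\le\ell),$$
where $w$ and the $u_h$ are rational constants. Choose $w$ so that all $w+S_h(\xi)$ are nonzero, for $0\le h\le \ell$. Since $m_h(\xi)\ne0$, each triple then has distinct values at $\xi$. Choose the $u_h$ one at a time so that each triple avoids all earlier values.

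Add the relation $b_h+0=a_h+m_h$ if $\varepsilon_h=1$, and $a_h+0=b_h+m_h$ otherwise. Also add $b_h+u_{h+1}=a_{h+1}+u_h$, with indices modulo $\ell$. These relations hold wherever $S_\ell=0$. Conversely, summing them gives $\sum_h\varepsilon_h\sigma(m_h)=0$. This proves part 3. ∎

*Proof of Theorem 4.3.* Take $\mathcal P$ from Lemma 4.4. Fix a rational $\gamma\in(\frac12,1)$ such that neither $\gamma$ nor $2\gamma$ equals $|f(\xi)|^{\pm1}$ for any nonzero $f\in\mathcal P$. These choices do not depend on $N$.

Given $N$, let $x\in X$ be a rational point sufficiently close to $\xi$, and set $\alpha=x_1$. Extend $G_N(\alpha)$ by arcs from $0$ to $1$, so that the finite slopes of the spine are the numbers $f(x)$, $f\in\mathcal P$. Add two *closing arcs*: one from $0$ to $N$ with gain $2\gamma$, and one from $1$ to $N$ with gain $\gamma$. For each relation, evaluated at $x$, add the page
$$
\begin{aligned}
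&(0,0),\ (0,a-d),\ (1,a),\ (1,c)&&\text{for }a+b=c+d,\\
&(-1,0),\ (-a/d,0),\ (0,a),\ (0,c)&&\text{for }ab=cd.
\end{aligned}
$$
In both cases $(s_{13},s_{24},s_{14},s_{23})=(a,b,c,d)$, and $s_{12}$ is $\infty$ or $0$, respectively. So (1) is the given relation. Let $W$ be the kernel of this book, which has $4N+O(1)$ columns.

*Part 1.* We verify the conditions of Corollary 3.4 as $x\to\xi$ with $N$ fixed. The coefficients of the sides tend to nonzero limits, by Lemma 4.4(1). A path uses at most three arcs outside the strip, and all strip gains tend to $\pm1$. Hence the limits of path and cycle gains lie in a finite set of nonzero numbers that does not depend on $N$.

We must also show that a cycle gain tending to 1 is exactly 1. The two closing arcs form a $0$–$1$ path of gain 2, and $2\in\mathcal P$. By Lemma 3.1, a cycle using neither or both of them has gain $f(x)/\tilde f(x)$ for some $f,\tilde f\in\mathcal P$. This tends to 1 only if $f=\tilde f$. If a cycle uses exactly one closing arc, then its gain does not tend to 1, by the choice of $\gamma$. So Corollary 3.4 applies with $B$ independent of $N$.

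*Part 2.* Apply Lemma 3.2 to $W'$. The new slopes define a map $\sigma$ as in Lemma 4.4(3), and thus a rational point $x'\in X$ with $x'_1=\alpha'$. Every nonzero finite slope is a quotient, by Lemma 2.2. Lemma 2.1 gives $\alpha'<0$ and $H(x'_i)\le2H(\tau_i)\bar\kappa_{W'}^2$.

The closing arcs and the spine arc of slope 2 form a cycle of gain 1. Since $\sigma(2)=2$, the closing arcs have new gains $2\gamma'$ and $\gamma'$ for some $\gamma'$.

From each of the vertices $0$ and $1$, there are strip paths to $N$ with gains $\mu=1$ and $\mu=\alpha^{N-1}$. As $N$ is odd and $x$ is close to $\xi$, both satisfy $\gamma<\mu<2\gamma$. By Lemmas 2.1 and 2.2, the signs of $1-\mu/\gamma$ and $1-\mu/(2\gamma)$ are preserved in $W'$. Therefore
$$1<\frac1{\gamma'}<2\qquad\text{and}\qquad1<\frac{(\alpha')^{N-1}}{\gamma'}<2.$$
It follows that $\frac12<|\alpha'|^{N-1}<2$. Since $\alpha'<0$ and $2^{1/(N-1)}\le1+\frac1{N-1}$, we obtain $|\alpha'+1|\le\frac1{N-1}$. ∎

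We now need an algebraic set on which good approximations have very large height. We use an elliptic curve of rank one, a familiar device in Diophantine definability; see e.g. [Poo03]. Let $E$ be the curve $v^2=u^3-2$. We need two known facts.

- The group $E(\mathbb Q)$ is infinite cyclic [Cas50]. Let $R$ be a generator.
- There is a constant $\eta>0$ such that $\log H(u)=\eta k^2+O(1)$ for $(u,v)=kR$, $k\neq0$. This follows from the properties of the canonical height [Sil09, Theorem VIII.9.3].

**Lemma 4.5.** *The point $(\sqrt[3]2,0)$ is a limit of rational points of $E$. There are $\delta>0$ and infinitely many positive integers $Q$ such that every rational point $(u,v)\in E$ with $|v|\le\delta/Q$ has $\log H(u)\ge\delta Q^2$.*

*Proof.* The group $E(\mathbb R)$ is connected. Integrating a multiple of the invariant differential $dv/(3u^2)$ gives an isomorphism $\psi:E(\mathbb R)\to\mathbb R/\mathbb Z$. The number $\theta=\psi(R)$ is irrational, so the rational points are dense.

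Write $\|\cdot\|$ for the distance to the nearest integer. The point $(\sqrt[3]2,0)$ has order two, and $u\ge\sqrt[3]2$ on $E$. Hence $\|2\psi(u,v)\|\le C|v|$ for a constant $C$.

Let $Q$ be a denominator of a continued fraction convergent of $\theta$. Then $\|\ell\theta\|>1/(2Q)$ for all integers $\ell$ with $0<|\ell|<Q$. If $(u,v)=kR$ and $|v|\le1/(2CQ)$, then $k\ne0$ and $\|2k\theta\|\le1/(2Q)$. So $|k|\ge Q/2$. The height estimate gives the claim for small $\delta$ and all large such $Q$. ∎

*Proof of Theorem 4.2.* Let $X$ consist of the points $(\alpha,u,v,z_1,\dots,z_4)$ with
$$v^2=u^3-2,\qquad v^2+z_1^2+z_2^2+z_3^2+z_4^2=(\alpha+1)^{2r}.$$
Let $\xi=(-1,\sqrt[3]2,0,0,0,0,0)$. For every rational $\alpha\ne-1$, Lemma 4.5 gives a rational point of $E$ with $|v|\le|\alpha+1|^r$. By Lagrange's four-square theorem, it extends to a rational point of $X$. These points tend to $\xi$ as $\alpha\to-1$, so Theorem 4.3 applies.

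Take a large $Q$ from Lemma 4.5. Let $N$ be the smallest odd positive integer with $(N-1)^r\ge Q/\delta$, so that $Q=\Omega_r(N^r)$. Every oriented rational realization $W'$ yields a rational point of $X$ with
$$|v|\le|\alpha+1|^r\le\delta/Q\qquad\text{and}\qquad H(u)\le c\,\bar\kappa_{W'}^2.$$
Thus $\log_2\bar\kappa_{W'}=\Omega_r(N^{2r})$. Since $n=4N+O_r(1)$, this exceeds $n^r$ for large $Q$. ∎

### 4.3 Polytopes

We transfer the bounds to polytopes using Lawrence's construction; see [BLSWZ99, Section 9.3].

**Theorem 4.6.** *Let $W\subseteq\mathbb R^n$ be one of the subspaces constructed for Theorem 4.1 or 4.2. There is a rational polytope $P=\{x\in\mathbb R^{4n}:Ax=b,\ x\ge0\}$ with $\kappa_A=\kappa_W$ and the following property. If $A'$ is rational and $P'=\{x:A'x=b',\ x\ge0\}$ is a polytope combinatorially equivalent to $P$, then $\bar\kappa_{A'}\ge3^{(n-5)/8}$ or $\bar\kappa_{A'}\ge2^{n^r}$, respectively.*

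*Proof.* Let $P$ be $\{(x,\bar x)\in[0,1]^{2n}:x-\bar x\in W\}$, written with slack variables. Its constraint matrix arises from one for $W$ by duplicating columns and coordinates up to sign, which preserves $\kappa$. The origin is a vertex, with tangent cone
$$K=\{(x,\bar x)\ge0:x-\bar x\in W\}.$$
This cone contains all vectors $(e_i,e_i)$, and each coordinate takes both signs on $W$. So for each of the $2n$ coordinates, some point of $K$ vanishes only in that coordinate. Hence the $2n$ inequalities define distinct facets.

Consider the corresponding vertex of $P'$. For each of the $2n$ facets containing it, choose a coordinate that defines this facet. In $\ker(A')$, fix to zero all coordinates that vanish on $P'$, and project to the chosen coordinates. This gives a minor $U\subseteq\mathbb R^{2n}$. The tangent cone of the vertex is isomorphic to $K'=U\cap\mathbb R^{2n}_+$.

The supports of vectors in these cones are determined by the face lattices, so $K$ and $K'$ have the same supports. In particular, $K'$ contains a vector $(e_i,\lambda_ie_i)$ with $\lambda_i>0$ for each $i$.

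Let $W'=\{w:(w,0)\in U\}$, and let $w^+,w^-$ denote the positive and negative parts of $w$. Then $w\in W'$ if and only if $(w^+,\operatorname{diag}(\lambda)w^-)\in K'$. Likewise, $w\in W$ if and only if $(w^+,w^-)\in K$. Thus $W'$ and $W$ have the same sign patterns. Since $W'$ is a minor of $\ker(A')$, it is an oriented rational realization of $W$ with $\bar\kappa_{W'}\le\bar\kappa_{A'}$. ∎

## 5 Imbalances below the golden ratio

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. In this section, $W$ need not be rational.

**Theorem 5.1.** *If $\kappa_W<\varphi$, then $W$ has an oriented rational realization $W'$ with $\dot\kappa_{W'}\le2$. There is a subspace with $\kappa_W=\varphi$ that has no rational realization with $\dot\kappa\le2$.*

By [ENV22, Theorem 3.8], $\dot\kappa_{W'}\le2$ means that the polyhedra $\{x\in W'+d:x\ge0\}$ are half-integral for all integer vectors $d$.

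We call a subspace *dyadic* if all ratios between nonzero entries of an elementary vector lie in $\pm2^{\mathbb Z}$. Lee and Scobee [LS99] proved that every orientation of a ternary matroid is represented by a rational matrix whose nonzero subdeterminants lie in $\pm2^{\mathbb Z}$. The kernel of such a matrix is dyadic.

**Lemma 5.2.** *If $\kappa_W<\varphi$, then $W$ has a dyadic oriented realization.*

*Proof.* A real-representable matroid is ternary if it has no $U_{2,5}$ or $U_{3,5}$ minor [Bix79, Sey79]. By duality, it suffices to exclude $U_{2,5}$.

Such a minor consists of five directions in a plane. Taking two neighbouring directions as axes, we can give them slopes $0<a<b<c<\infty$. By Lemmas 2.1 and 2.2, $1-a/b>\varphi^{-2}$, which means $b/a>\varphi$. Similarly, $c/b>\varphi$. So the quotient $c/a$ exceeds $\varphi^2$, a contradiction. ∎

The main step is to bound the powers of two that occur. The difficulty is that corresponding quotients of $W$ and of its dyadic realization need not be close.

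**Lemma 5.3.** *Let $V$ be a dyadic oriented realization of $W$. If all quotients of $W$ have absolute value less than $\varphi^2$, then all quotients of $V$ have absolute value at most 2.*

*Proof.* Take a counterexample with the fewest coordinates. Note that $(W^\perp,V^\perp)$ is one as well. In $V$, minimality gives the following property.

$(*)$ *If $|[g,h]_{ij}|\ge4$, then every index other than $i,j$ lies in exactly one of the two supports, and both supports span the matroid.*

Indeed, an index in neither support could be fixed to zero. An index in both supports, or outside the span of one of them, could be projected out. In each case, $g$ and $h$ would remain elementary.

Call $(i,j)$ *wide* if it has such a quotient. Fix a wide pair, and let the elementary vectors $g$ and $h$ minimize and maximize $|x_j/x_i|$. By $(*)$, an elementary vector $f$ on any third circuit through $i,j$ has $|[g,f]_{ij}|\le2$ and $|[f,h]_{ij}|\le2$. Both must then equal 2.

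By $(*)$, we can write $V=\{(x,Mx)\}$ for an invertible matrix $M$. Its rows are indexed by $\operatorname{supp}(g)\setminus\{i\}$ and its columns by $\operatorname{supp}(h)\setminus\{j\}$. Call a row or column *full* if it has no zero entry.

**Claim 5.3.1.** *Row $j$ and column $i$ of $M$ are full. After scaling both to all ones, $M$ is a $\{0,\pm1\}$-matrix whose row supports form a chain. Moreover, $|[g,h]_{ij}|=4$.*

*Proof.* Column $i$ represents $g$, so it is full. If $M_{js}=0$, then pivoting on a nonzero entry of column $s$ gives another circuit with the same ratio as $g$. This is impossible, so row $j$ is full.

Scale as stated. Let $T$ be a nonsingular submatrix avoiding row $j$ and column $i$. Pivoting on $T$ changes the entry $(j,i)$ to
$$\omega(T)=1-\mathbf 1^\top T^{-1}\mathbf 1.\tag{2}$$
This is either zero or a quotient $[g,f]_{ij}$ with $\operatorname{supp}(f)\ne\operatorname{supp}(g)$. So it is an even integer. For $T=(a)$ with $a\in\pm2^{\mathbb Z}$, this forces $a=\pm1$. It also excludes $T=\operatorname{diag}(\pm1,\pm1)$. Hence the row supports form a chain, and so do the column supports.

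A $0/1$-matrix with nested row supports is TU, so $M$ has an entry $-1$. This entry gives $\omega=2$, and hence a third circuit. Thus $|[g,h]_{ij}|=4$. ∎

We keep this scaling. The claim holds for every wide pair, and the pair $(j,i)$ has the matrix $M^{-1}$. Set $y_s=M^{-1}_{sj}$ and $z_r=M^{-1}_{ir}$. These numbers are nonzero, $|y_i|=\frac14$, and
$$M^{-1}_{sr}\in\{0,\pm4y_sz_r\}.\tag{3}$$
The column supports of $M^{-1}$ also form a chain. Passing to $V^\perp$ transposes $M$ up to sign, so each statement about columns has a counterpart for rows.

**Claim 5.3.2.** *Column $s$ of $M$ is full if and only if row $s$ of $M^{-1}$ is full. There are at least two such columns.*

*Proof.* The pair $(s,j)$ has the ratios $M_{js}=1$ and $1/y_s$, so $|y_s|\ge\frac14$.

Let $s\ne i$. Since $y_i\ne0$, column $s$ is not $e_j$, so $M_{rs}\ne0$ for some $r\ne j$. The elementary vector $f$ given by $x=e_i-M_{rs}e_s$ satisfies $|[f,h]_{is}|=4|y_s|$. Neither $f$ nor $h$ uses $r$. Hence $(*)$ gives $|y_s|\le\frac12$. We conclude that all $|y_s|$, and likewise all $|z_r|$, lie in $\{\frac14,\frac12\}$.

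If $|y_s|=\frac14$, then $(s,j)$ is wide, with the same matrix $M$. So column $s$ of $M$ and row $s$ of $M^{-1}$ are full. Likewise, if $|z_r|=\frac14$, then column $r$ of $M^{-1}$ is full. Since $\sum_sy_s=1$, the number of $s$ with $|y_s|=\frac14$ is even, and thus at least two.

Suppose that column $s$ is full and $|y_s|=\frac12$. By (3) and the previous paragraph, row $s$ of $M^{-1}$ minus twice row $i$ is an integer vector. Its product with the integer vector $M(e_s-e_i)/2$ is $\frac32$, a contradiction. So a full column of $M$ gives a full row of $M^{-1}$. The converse follows by exchanging $M$ and $M^{-1}$. ∎

Let $\tilde M$ be the corresponding matrix for $W$, also scaled so that row $j$ and column $i$ are all ones. Its entries have the same signs as those of $M$, and the same subdeterminants vanish. Hence its nonnegative entries agree with $M$, and negative entries in a common row or column are equal. Formula (2) applies to $\tilde M$ too, giving zero or a quotient of $W$.

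For a negative entry $\lambda$, Lemma 2.2 shows that $1-\lambda$ and $1-1/\lambda$ are quotients of $W$. So $1/\varphi<|\lambda|<\varphi$, and therefore
$$1-\lambda>\varphi\qquad\text{and}\qquad1-1/\lambda>\varphi.\tag{4}$$
Consequently, up to permutations, $\tilde M$ has no submatrix
$$T=\begin{pmatrix}\lambda&0\\1&\lambda'\end{pmatrix},\qquad\lambda,\lambda'<0,\tag{5}$$
since this would give $\omega(T)=(1-1/\lambda)(1-1/\lambda')>\varphi^2$.

**Claim 5.3.3.** *There are exactly two full columns $i,i'$. Column $i'$ has a single negative entry, in a row $r'$ that is not full.*

*Proof.* A full column other than $i$ contains a negative entry $\lambda$ of $\tilde M$. Let $\lambda'$ be a negative entry in another row and column, and consider the $2\times2$ submatrix containing both. If one of its other entries is negative, then $\lambda'=\lambda$. Otherwise, both are 1 by (5). The submatrix is then singular in $M$, so $\lambda\lambda'=1$.

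Thus all negative entries equal $\lambda$ or $1/\lambda$. If $\lambda=-1$, then $\tilde M=M$ and $W$ has a quotient $\pm4$. Hence $\lambda\ne1/\lambda$.

For each full column, consider the set of rows where it is negative. Two columns with the same negative entry have nested sets, since otherwise $\lambda^2=1$. Two columns with different negative entries have disjoint sets. So the sets form two chains on disjoint sets of rows. Distinct nonempty members of such a family have linearly independent incidence vectors.

Let $O$ be the set of full columns. By Claim 5.3.2, a column $r'$ of $M^{-1}$ with smallest support has support exactly $O$. We may take $r'\ne j$, as column $j$ is full. After deleting row $r'$ from $M$, the columns in $O$ are minimally dependent.

Row $j$ is all ones, so the same dependence holds among the incidence vectors of the negative sets, with $r'$ removed. The set for column $i$ is empty. By the independence just noted, two of the sets must coincide. Thus two columns in $O$ agree outside row $r'$, and minimal dependence gives $|O|=2$.

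Finally, $|y_i|=\frac14$ shows that $M$ has order at least three. So column $r'$ of $M^{-1}$ is not full. By the row version of Claim 5.3.2, row $r'$ of $M$ is not full. ∎

Likewise, there are exactly two full rows $j,j'$, and row $j'$ has a single negative entry, in a non-full column $s'$. Set
$$\lambda=\tilde M_{r'i'},\qquad\lambda'=\tilde M_{j's'},\qquad a=\tilde M_{r's'}.$$
Since $\tilde M_{j'i'}=1$, the exclusion of (5) gives $a\ne0$. So $a=1$ or $a=\lambda'$.

The supports form chains, so some row $r^*$ has support $\{i,i'\}$ and some column $s^*$ has support $\{j,j'\}$. As $a\ne0$, we have $r^*\ne r'$ and $s^*\ne s'$. The submatrix of $\tilde M$ on rows $r^*,r',j'$ and columns $i',s',s^*$ is
$$T=\begin{pmatrix}1&0&0\\ \lambda&a&0\\1&\lambda'&1\end{pmatrix},\qquad\text{with}\qquad\omega(T)=-\frac{(1-\lambda)(1-\lambda')}{a}.$$
For both values of $a$, (4) gives $|\omega(T)|>\varphi^2$. This contradiction proves the lemma. ∎

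*Proof of Theorem 5.1.* Take $V$ from Lemma 5.2. We may treat each connected component of the matroid separately. Let $\kappa_{ij}$ be the largest ratio $|g_j/g_i|$ over elementary vectors of $V$ using $i$ and $j$. The triangle inequality states that $\kappa_{ij}\le\kappa_{ik}\kappa_{kj}$ [DHNV20; ENV22, Theorem 3.21].

Fix $k$, and multiply each coordinate $j$ by $1/\kappa_{kj}$. The result $W'$ is again a dyadic oriented realization. By Lemma 5.3, its ratios are at most
$$\frac{\kappa_{ij}\kappa_{ki}}{\kappa_{kj}}\le\kappa_{ik}\kappa_{ki}\le2.$$
So every elementary vector can be scaled to have entries in $\{0,\pm1,\pm2\}$, which gives $\dot\kappa_{W'}\le2$.

For sharpness, take as columns five unit vectors in the plane at angles $\ell\pi/5$, $0\le\ell\le4$. Then $\kappa=\sin(2\pi/5)/\sin(\pi/5)=\varphi$. In a realization with $\dot\kappa\le2$, all quotients lie in $\pm2^{\mathbb Z}$. With slopes $0<a<b<c<\infty$, both $a/b$ and $1-a/b$ are powers of two, so $b=2a$. In the same way, $c=2b$ and $c=2a$, a contradiction. ∎

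Perturbing this example shows that $\varphi$ cannot be increased for rational $W$ either.

## 6 A realization conjecture

Let $c^*$ be the supremum of all $c$ such that the rational subspaces with $\kappa\le c$ have oriented rational realizations with uniformly bounded $\dot\kappa$. Theorems 4.1 and 5.1 show that
$$\varphi\le c^*\le2+2\sqrt2.$$
We have not determined $c^*$. We also do not know whether a single constant can force superpolynomial encoding length, since $c_r$ in Theorem 4.2 depends on $r$.

Our lower bounds use the rationality of the realization. The obstruction to $\alpha=-1$ disappears after adjoining $\sqrt2$ or $\sqrt[3]2$. This suggests the following statement, which holds for $c<\varphi$ by Theorem 5.1.

**Conjecture 6.1.** *For every $c$, there is a finite set $S$ of real algebraic numbers with the following property. Every subspace with $\kappa\le c$ has the same oriented matroid as a subspace whose elementary vectors can all be scaled to have entries in $S$.*
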